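# Stuck without a symmetry: the exact gap in the alignment lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abbe and Boix-Adserà proved that equivariant noisy gradient descent (GD) cannot efficiently improve on the average of the target over a subgroup of small alignment. We ask whether some subgroup explains every failure to learn. The answer is no, and for the permutation symmetries of fully-connected networks we determine the gap. Among bounded functions on the $d$-dimensional hypercube for which no subgroup certifies more than polynomial cost, the largest true cost is
$$\exp\Big((1+o(1))\sqrt{\tfrac12\, d\ln d}\Big).$$
This is Landau's function raised to the power $1/\sqrt2$. We also show that (i) alignment characterizes efficient learnability for all functions of $P$ coordinates if and only if $P=O(\log^2 d/\log\log d)$; (ii) for rotations of the sphere the gap is exponential. Under a cryptographic assumption, our hard function on the hypercube is also hard for stochastic gradient descent (SGD).

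## 1 Introduction

A randomly initialized fully-connected (FC) network cannot tell its input coordinates apart, and training has to break this symmetry [Ng04]. A common picture is that this happens in stages. The network learns a symmetric part of the target, that part singles out some coordinates, and a less symmetric part comes within reach [ABM22, ABM23]. In this picture, training stops when it meets a symmetry that it cannot break.

Abbe and Boix-Adserà [AB22] proved one direction of this picture. Suppose that training is equivariant under a group $G$, and let $f^H=\mathbb E_{h\in H}[f\circ h]$ be the average of the target over a closed subgroup $H$. Training cannot efficiently beat $f^H$ if the *alignment*
$$c_f(H)=\sup_{\|w\|=1}\ \mathbb E_{h\in H}\big[\langle f\circ h-f^H,w\rangle^2\big]$$
is small. Their weak-learning lower bounds use $H=G$. Their merged-staircase lower bound uses the permutations of the undiscovered coordinates. We ask about the converse.

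> *When equivariant training gets stuck, is an unbroken subgroup always responsible? If not, how hard can a function be when no subgroup says that it is hard?*

To state this precisely, define the *cost* of $k$ steps of noisy GD, with step size $\eta$, clipping radius $R$ and noise level $\tau$, to be $k\eta^2R^2/\tau^2$. This is the quantity bounded in [AB22].

**Definition 1.1.** Let $\mathrm{Opt}_f(T)$ be the infimum of the $\epsilon$ such that some $G$-equivariant GD algorithm of cost at most $T$ reaches loss at most $\epsilon$ on $f$ with probability at least $9/10$. The *alignment barrier* is
$$\mathrm{Bar}_f(T)=\sup\big\{\|f-f^H\|^2:\ H\le G\text{ closed},\ c_f(H)\le 1/T\big\}.$$

Applying [AB22, Theorem 3.1] to every subgroup gives
$$\mathrm{Opt}_f(T)\ \ge\ \mathrm{Bar}_f(T)-3/T.\tag{1}$$

**Summary of this work.** We determine how far (1) is from being tight. The answer involves Landau's function $\mathrm{Lan}(d)$, the largest order of a permutation of $d$ points, which satisfies $\ln\mathrm{Lan}(d)\sim\sqrt{d\ln d}$ [Lan03].

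**Theorem 1.2 (Main theorem).** *Let $G$ be the group of permutations, or of signed permutations, of $d$ coordinates. Fix $0<\epsilon<1/20$, and let $100d^7\le T\le\exp(d^{1/7})$. Among functions $f:\{\pm1\}^d\to[-1,1]$ with $\mathrm{Bar}_f(T)=0$, the largest cost needed to reach loss $\epsilon$ is*
$$\mathrm{Lan}(d)^{1/\sqrt2+o(1)}.$$

The lower bound is Theorem 3.2 and the upper bound is Theorem 4.1. As in [AB22], architectures are unrestricted and their size is not part of the cost. Our lower bounds therefore apply to ordinary FC networks of any width and depth. Our upper bounds use networks designed for the target.

### 1.1 Related work

The closest work is [AB22], whose model and general lower bound we use. Its method was recently applied to the Möbius function [Poz26]. Matching upper and lower bounds for strong learning are known when the target has a fixed latent dimension. They are stated in terms of leap complexity, for juntas [ABM23, JMS24] and for multi-index models [LM26]. We allow the number of relevant coordinates to grow up to $d$, and we locate the point where subgroups stop describing the complexity.

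Strong learnability by statistical queries has been characterized for arbitrary function classes [Sim07, Szö09, Fel17]. Those characterizations optimize over all subsets of the class, or all distributions on it. Our question is whether, for an orbit, it is enough to optimize over subgroups.

Emulating a query algorithm by GD is an idea of [AS20, AKMSS21]. On the group-theoretic side, we use the diameter bound of [BS92]. Products of cycles of prime lengths are the classical examples of large order and diameter, and [EMST26] explains the role of abelian sections in general. Lemma 4.2 follows the standard approach to quantitative versions of Jordan's theorem (see [Col08]).

### 1.2 Contribution 1: Hard functions that no subgroup detects

**Theorem 1.3 (Informal statement of Theorems 3.2, 3.3 and 3.4).** *There are explicit bounded functions whose barrier vanishes at polynomial cost, but which need cost $\mathrm{Lan}(d)^{1/\sqrt2-o(1)}$ on the hypercube and $\Omega(2^{d/3})$ on the sphere. If learning noisy parities is hard, the first is also hard for SGD.*

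**Proof ideas.** The hypercube target has three parts. A cubic polynomial cuts the symmetry down to a group $\mathbb Z_N^2$, where $N$ is a product of many primes. Two phases then break every remaining subgroup. However, GD at cost $N$ reads these phases only to precision about $N^{-1/2}$. This leaves a $\sqrt N\times\sqrt N$ box of possible positions, and a box is not a subgroup. The third part is a parity, which is hidden among the positions in the box.

### 1.3 Contribution 2: Matching upper bounds

**Theorem 1.4 (Informal statement of Theorems 4.1 and 4.4).** *Let $f$ be a bounded function on the hypercube. For polynomial $T$, loss close to $\mathrm{Bar}_f(T)$ is reachable at cost $\mathrm{Lan}(d)^{1/\sqrt2+o(1)}$. If $f$ depends on $P$ coordinates, then for every $T$ it is reachable at cost $\mathrm{poly}(d,T,\mathrm{Lan}(P))$.*

**Proof ideas.** The learner keeps a subgroup $H$ and a list of candidate cosets. Large alignment provides a correlation that can be measured to precision $\delta$, and the measurement shrinks $H$. The list grows only when the measurement involves a root of unity of order $q\gtrsim1/\delta$, and then it grows by a factor of about $q\delta$.

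We prove that any $r$ such orders have product at most $\mathrm{Lan}(d)^{\sqrt r+o(1)}$. The cost is therefore about
$$\delta^{-2}+\max_r\ \delta^r\,\mathrm{Lan}(d)^{\sqrt r}.$$
At the best $\delta$ the maximum occurs at $r=2$, which matches our example.

**Application: How far staircases extend.** Alignment decides efficient learnability of all functions of $P$ coordinates exactly when $\mathrm{Lan}(P)$ is polynomial in $d$. See Section 4.1.

## 2 Preliminaries

**Notation.** Inputs are uniform on $\mathcal H_d=\{\pm1\}^d$ or on the sphere $\mathbb S^{d-1}$. We write $\langle f,w\rangle=\mathbb E[fw]$, and $\|\cdot\|$ is the $L^2$ norm. On the hypercube, $G$ is either $G_{\rm perm}$ (permutations) or $G_{\rm sign,perm}$ (signed permutations), and every statement holds for both. On the sphere, $G=SO(d)$.

### 2.1 Equivariant GD

Noisy GD on a target $f$ is the iteration
$$\theta\leftarrow\theta+\eta\,\mathbb E_x\big[(f(x)-f_{\sf NN}(x;\theta))\,\Pi_{B(0,R)}\nabla_\theta f_{\sf NN}(x;\theta)\big]+\mathcal N(0,\tau^2I).$$
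The loss is $\|f-f_{\sf NN}\|^2$. If GD is $G$-equivariant, its loss has the same law on all targets $f\circ g$ with $g\in G$.

A network $g_{\sf NN}(Wx;\psi)$, where $W$ is initialized i.i.d. and independently of $\psi$, gives $G_{\rm perm}$-equivariant training. If the entries of $W$ are symmetric, training is $G_{\rm sign,perm}$-equivariant. If they are centered Gaussian, it is $SO(d)$-equivariant [AB22, Proposition 2.5].

The next statement is [AB22, Theorem A.4] combined with equivariance.

**Theorem 2.1 ([AB22]).** *Let $\nu$ be a distribution on $G$ and let $\alpha\in L^2$. Suppose that $\|f\circ g-\alpha\|^2\ge b$ for $\nu$-almost every $g$, and that $\mathbb E_{g\sim\nu}\langle f\circ g-\alpha,w\rangle^2\le\lambda$ for all unit $w$. Then $G$-equivariant GD of cost $T$ satisfies, for every $\epsilon>0$,*
$$\mathbb P[\text{loss}\le b-\epsilon]\le\tfrac12\sqrt{T\lambda}+\lambda/\epsilon.$$

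Haar measure on $H$, with $\alpha=f^H$, gives (1). Other $H$-invariant baselines give nothing more. They add $\|f^H-\alpha\|^2$ to $b$, but they force $\lambda\ge\max(c_f(H),\|f^H-\alpha\|^2)$, and the bound is vacuous unless $\epsilon>\lambda$.

### 2.2 Alignment and correlation queries

**Lemma 2.2.** *Let $|f|\le1$ and $c=c_f(H)$.*

*(a) If $u$ is the projection of $f$ onto a finite-dimensional $H$-invariant space $E$, then $\|u\circ h-u\|^2\le4c\dim E$ for all $h\in H$.*

*(b) On the hypercube, if $c>0$, there is an $H$-invariant space $V$ of dimension $1\le n\le1/c$ that is orthogonal to all $H$-invariant functions. It satisfies $\mathbb E_h|\langle f\circ h,w\rangle|^2=c\|w\|^2$ for all $w\in V\otimes\mathbb C$. Its orthonormal bases satisfy $\sum_jv_j(x)^2\le1/c$ for all $x$.*

*Proof.* The alignment is the top eigenvalue of
$$\Sigma=\mathbb E_h\big[(f\circ h-f^H)\otimes(f\circ h-f^H)\big].$$
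The compression of $\Sigma$ to $E$ has trace $\|u-u^H\|^2$, and this is at most $c\dim E$. Part (a) follows by the triangle inequality.

For (b), let $V$ be the top eigenspace. The operator $\Sigma$ commutes with $H$ and annihilates $H$-invariant functions. Its kernel satisfies $c\sum_jv_j(x)^2\le\Sigma(x,x)=\mathrm{Var}_h f(hx)\le1$. Averaging over $x$ gives $cn\le1$. ∎

An *$(r,n,\rho)$-procedure* for $f$ interacts for $r$ rounds with an unknown $F\in\{f\circ g:g\in G\}$. In each round it chooses $\phi:\mathcal H_d\to\mathbb R^n$ with $\|\phi(x)\|_2\le1$ for all $x$. It receives $\mathbb E[F\phi]$ with error at most $\rho$ in each coordinate. It has *loss $\epsilon$* if its output $\hat F$ always satisfies $\|F-\hat F\|^2\le\epsilon$.

**Lemma 2.3 (Emulation).** *If $|f|\le1$ and $f$ has an $(r,n,\rho)$-procedure of loss $\epsilon$, with $\rho\le1$, then*
$$\mathrm{Opt}_f\big(O(d^2r^2\ln(2ndr)/\rho^2)\big)\le\epsilon.$$
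*This is achieved by a network $g_{\sf NN}(Wx;\psi)$ with i.i.d. first layer, using $\eta=1$, $R=3$ and $r+1$ steps.*

The proof is in Appendix A.

## 3 Hard functions that no subgroup detects

Both GD lower bounds use a family of group elements that almost fix one part of the target and scatter the rest.

**Lemma 3.1.** *Let $f=\alpha+\omega$ with $M^{-1/2}\le\|\omega\|\le1$. Suppose that $g_1,\dots,g_M\in G$ satisfy $\|\alpha\circ g_j-\alpha\|\le M^{-1/2}$, and that the functions $\omega\circ g_j$ are pairwise orthogonal. Then*
$$\mathrm{Opt}_f(M/4)\ge(\|\omega\|-M^{-1/2})^2-12/M.$$

*Proof.* Apply Theorem 2.1 with $\nu$ uniform on the $g_j$. We can take $b=(\|\omega\|-M^{-1/2})^2$ and, by Bessel's inequality, $\lambda=4/M$. With $\epsilon=12/M$ the probability is at most $\frac12+\frac13<\frac9{10}$. ∎

### 3.1 Functions on the hypercube

**Theorem 3.2.** *For all large $P$ and all $d\ge P$, there is $f:\mathcal H_d\to[-1,1]$, depending on at most $P$ coordinates, such that*
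$$\mathrm{Bar}_f(100d^7)=0\qquad\text{and}\qquad\mathrm{Opt}_f(N/20)\ge1/20,$$
*where $\ln N=(1+o(1))\sqrt{\frac12P\ln P}$.*

*Proof.* **Construction.** Let $7=p_1<\dots<p_k$ be consecutive primes, with $k$ maximal subject to $2\sum_ip_i\le P$. Put $N=\prod_ip_i$. The prime number theorem gives the stated size of $N$.

Set $p_{k+i}=p_i$. Arrange $2\sum_{i\le k}p_i$ of the coordinates into $2k$ cycles $(x_{i,j})_{j\in\mathbb Z_{p_i}}$, and define
$$u(x)=\sum_{i=1}^{2k}\sum_{j\in\mathbb Z_{p_i}}\big(i\,x_{i,j}+x_{i,j}x_{i,j+1}+x_{i,j}x_{i,j+1}x_{i,j+3}\big).$$
Then $|u|\le d^2$. Let $s_i(x)=\sum_je^{2\pi\mathrm ij/p_i}x_{i,j}$, and let $\vartheta_i=s_i/|s_i|$, with $\vartheta_i=0$ where $s_i=0$. Put
$$\psi_1=\prod_{i\le k}\vartheta_i,\qquad\psi_2=\prod_{i>k}\vartheta_i.$$
The target is $f=\alpha+\omega$, where
$$\alpha=\frac14\Big(\frac u{d^2}+\mathrm{Re}\,\psi_1+\mathrm{Re}\,\psi_2\Big),\qquad\omega=\frac14\prod_{i=1}^{2k}x_{i,0}.$$

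Let $Z$ be the group that rotates each cycle independently. Rotating cycle $i$ by one step multiplies $\vartheta_i$ by a primitive $p_i$-th root of unity. By the Chinese remainder theorem, we can identify $Z$ with $\mathbb Z_N^2$ so that $(a_1,a_2)$ multiplies $\psi_b$ by $e^{2\pi\mathrm ia_b/N}$. In particular, $\mathbb E\vartheta_i=0$ and $\mathbb E\psi_b^2=0$.

Since $p_i$ is prime, $s_i$ vanishes only when $x$ is constant on cycle $i$. Hence $\|\psi_b\|^2\ge1-\sum_{p\ge7}2^{1-p}\ge1/2$.

**The barrier vanishes.** We first find the stabilizer of $u$. By the linear terms, a signed permutation that fixes $u$ preserves each cycle and changes no sign on it. By the quadratic terms, it acts on each cycle as a rotation or a reflection. The cubic terms exclude reflections, because the cyclic gap sequences $(1,2,p-3)$ and $(2,1,p-3)$ differ for $p\ge7$. So it acts on the cycles as an element of $Z$.

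Now let $H\le G$ be a subgroup that does not fix $f$. There are two cases.

Suppose that some $h\in H$ moves $u$. Then $\|u\circ h-u\|\ge1$, since $u$ has integer coefficients. Each $\psi_b$ is a product of $k\ge4$ mean-zero functions of disjoint variables. So the projection of $f$ onto polynomials of degree at most three is $u/(4d^2)$. This space has dimension at most $d^3$, and Lemma 2.2(a) gives $c_f(H)\ge1/(64d^7)$.

Otherwise, $H$ acts on the cycles as a nontrivial subgroup of $Z$. It therefore multiplies some $\psi_b$ by a nontrivial character, so $f^H$ is orthogonal to $\psi_b$. The only term of $f$ that correlates with $\psi_b$ is $\frac14\mathrm{Re}\,\psi_b$. Thus $|\langle f\circ h,\bar\psi_b\rangle|=\|\psi_b\|^2/8$ for every $h\in H$, which gives $c_f(H)\ge\|\psi_b\|^2/64\ge1/128$.

In both cases $c_f(H)>1/(100d^7)$, so $\mathrm{Bar}_f(100d^7)=0$.

**The target is hard.** Let $n=\lfloor\sqrt N/2\rfloor$. Take the $M=n^2$ elements $g=(a_1,a_2)\in Z$ with $0\le a_1,a_2<n$. Each satisfies
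$$\|\alpha\circ g-\alpha\|\le\pi n/N\le1/n.$$
The functions $4\,\omega\circ g$ are distinct monomials, so they are orthogonal. Lemma 3.1 gives $\mathrm{Opt}_f(n^2/4)\ge1/16-o(1)$, and $n^2/4\ge N/20$ for large $N$. ∎

### 3.2 Functions on the sphere

The rotation group contains exponentially long curves of approximate symmetries, and these give a larger gap.

**Theorem 3.3.** *For all large even $d$, there is a $\mathrm{poly}(d)$-Lipschitz function $f:\mathbb S^{d-1}\to[-1,1]$ such that, for $G=SO(d)$,*
$$\mathrm{Bar}_f(d^{14})=0\qquad\text{and}\qquad\mathrm{Opt}_f(2^{d/3}/5)\ge1/5.$$

The proof is in Appendix C.

### 3.3 Hardness for SGD

We use the same assumption as [AB22, Assumption 4.3]. In the $\gamma$-LPGN problem, a set $S\subseteq[n]$ of size $\lfloor n/2\rfloor$ is hidden. One sees samples $(a,\chi_S(a)+\mathcal N(0,\gamma^2))$, where $a$ is uniform and $\chi_S(a)=\prod_{j\in S}a_j$. The assumption is that polynomial-size circuits cannot predict $\chi_S$ at a uniform point with probability $9/10$.

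**Theorem 3.4.** *Let $f$ be the function of Theorem 3.2 with $P=d$, and assume that $\gamma$-LPGN is hard. Then no polynomial-size $G_{\rm perm}$-equivariant learner achieves $\mathbb E\|\hat f-f\|^2\le1/200$ from samples $(x,f(x)+\mathcal N(0,\gamma^2/16))$.*

The size includes the evaluation of $\hat f$. The theorem covers polynomial-time SGD on FC networks with i.i.d. initialization. The proof is in Appendix D.

## 4 Matching upper bounds

Write $\beta=\sqrt{d\ln d}$.

**Theorem 4.1.** *Uniformly over $f:\mathcal H_d\to[-1,1]$ and $1\le T\le\exp(d^{1/7})$,*
$$\mathrm{Opt}_f\big(e^{(1/\sqrt2+o(1))\beta}\big)\le\mathrm{Bar}_f(T)+1/T.$$

We need two facts about finite groups. Both are proved in Appendix B, using consequences of the classification of finite simple groups.

**Lemma 4.2 (A line with a small orbit).** *Every complex representation of dimension $n\ge1$ of a finite group contains a line whose orbit has size at most $\exp(O(\ln^3 2n))$.*

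**Lemma 4.3 (Landau's bound for several cyclic sections).** *Fix $r$. Suppose that*
$$G_{\rm sign,perm}\ge L_1\trianglerighteq K_1\ge L_2\trianglerighteq K_2\ge\dots\ge L_r\trianglerighteq K_r,$$
*and that $L_i/K_i$ is cyclic of order $q_i$. Then $\sum_i\ln q_i\le(\sqrt r+o(1))\beta$.*

*Proof of Theorem 4.1.* Let $t=\exp(O(\ln^32T))$ be the bound of Lemma 4.2 for dimensions up to $T$. Both $t$ and $T$ are $e^{o(\beta)}$. Set $\delta=e^{-\beta/(2\sqrt2)}$.

Call $w:\mathcal H_d\to\mathbb C$ a *probe* for $H$ if $|w|\le1$, $w^H=0$, and the line $\mathbb Cw$ has at most $t$ images under $H$. Translates of a probe by elements of $H$ are probes.

Any translate $F'$ of $f$ with $c=c_{F'}(H)>1/T$ has a probe with $|\langle F',w\rangle|>1/T$. To see this, apply Lemma 4.2 to the space $V\otimes\mathbb C$ of Lemma 2.2(b). Take $w$ of norm $\sqrt c$ on the resulting line. Then $w$ is a probe and $\mathbb E_h|\langle F',w\circ h\rangle|^2=c^2$, so one of its translates works.

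The procedure maintains a subgroup $H$ and a list $\mathcal L$ of translates of $f$. The invariant is that the unknown $F$ lies in $F'\circ H$ for some $F'\in\mathcal L$. We call such an $F'$ *correct*. Initially $H=G$ and $\mathcal L=\{f\}$. The procedure alternates between two kinds of rounds.

**Wide round.** For each $F'\in\mathcal L$ with $c_{F'}(H)>1/T$, take a probe as above. Choose one translate $w'$ on each line in its orbit, and estimate $\langle F,w'\rangle$ within $1/(4T)$.

If some estimate has modulus at least $3/(4T)$, we have found a probe $w$ with $|\langle F,w\rangle|\ge1/(2T)$. We then go to a narrow round.

Otherwise, every correct $F'=f\circ g$ has $c_{F'}(H)=c_f(gHg^{-1})\le1/T$. Hence
$$\|F-F'^H\|^2=\|f-f^{gHg^{-1}}\|^2\le\mathrm{Bar}_f(T).$$
In one last round, estimate $\langle F,F'^H\rangle$ within $1/(4T)$ for all $F'\in\mathcal L$. Output the $F'^H$ with the smallest estimated distance to $F$. Its loss is at most $\mathrm{Bar}_f(T)+1/T$.

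**Narrow round.** Let $L\le H$ be the stabilizer of the line $\mathbb Cw$. It acts on this line by a character, of order $q$ say. The orbit $\Omega=w\circ H$ has at most $tq$ elements, lying on at most $t$ lines. With one query per line, estimate $\langle F,w'\rangle$ within $\delta$ for all $w'\in\Omega$. Call a function *consistent* if its correlations with $\Omega$ are all within $\delta$ of these estimates.

*Case 1: $q\le1/(20\delta tT)$.* The true correlations average to zero, and one has modulus at least $1/(2T)$. So either the real parts or the imaginary parts of the estimates have range at least $1/(4T)$. Say the real parts do. Then two consecutive real parts differ by at least $1/(4Ttq)\ge5\delta$.

Let $\Omega^+$ be the part of $\Omega$ above this gap, and let $K$ be its setwise stabilizer in $H$. Since $H$ is transitive on $\Omega$, the subgroup $K$ is proper.

For every consistent function, $\Omega^+$ is exactly the set where the real part of its correlation exceeds the midpoint of the gap. So if $h\in H$ and both $F''$ and $F''\circ h$ are consistent, then $h\in K$. Replace each $F'\in\mathcal L$ by one consistent member of $F'\circ H$, or delete it if there is none. Then replace $H$ by $K$. The invariant is preserved and the list does not grow.

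*Case 2: $q>1/(20\delta tT)$.* Let $K$ be the kernel of the character, so that $L/K$ is cyclic of order $q$. The correlation $\langle F'\circ h,w\rangle$ depends only on the coset $hK$. On each of the at most $t$ cosets $hL$, its values are $q$ equally spaced points on a circle centered at zero.

The estimate of $\langle F,w\rangle$ has modulus at least $1/(3T)$. So the number of cosets $hK$ whose correlation is within $\delta$ of this estimate is at most
$$t\,(1+O(q\delta T))\le q\delta\,e^{o(\beta)}.$$
Replace each $F'$ by one function $F'\circ h$ for each such coset. Then replace $H$ by $K$. The invariant is again preserved.

**Size of the list.** Suppose that Case 2 has occurred $r$ times, with orders $q_1,\dots,q_r$. The corresponding subgroups form a chain as in Lemma 4.3. Each order satisfies $\ln q_i\ge(1/(2\sqrt2)-o(1))\beta$. Since $9/(2\sqrt2)>\sqrt9$, the lemma rules out nine occurrences. For $r\le8$ it gives
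$$\ln|\mathcal L|\le\Big(\sqrt r-\frac r{2\sqrt2}+o(1)\Big)\beta=\Big(\frac1{\sqrt2}-\frac{(\sqrt r-\sqrt2)^2}{2\sqrt2}+o(1)\Big)\beta.$$
Thus $|\mathcal L|\le\delta^{-2}e^{o(\beta)}$ throughout.

**Cost.** Each narrow round shrinks $H$, so there are $O(\log|G|)$ rounds. Correlations with $m$ complex functions bounded by one can be estimated within $\epsilon$ in a single round, with $n=2m$ and $\rho=\epsilon/(2\sqrt m)$.

Wide rounds and the last round have $m\le t|\mathcal L|$ and $\epsilon=1/(4T)$. Narrow rounds have $m\le t$ and $\epsilon=\delta$. So $\rho=\delta e^{-o(\beta)}$ suffices for every round. Lemma 2.3 gives cost $\delta^{-2}e^{o(\beta)}$, as claimed. ∎

### 4.1 Application: How far staircases extend

The next bound gives up the sharp constant. In return it is polynomial in $T$ and adapts to the number of relevant coordinates.

**Theorem 4.4.** *There is an absolute constant $C$ such that the following holds. If $f:\mathcal H_d\to[-1,1]$ depends only on $P\ge2$ coordinates, then for all $T\ge1$,*
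$$\mathrm{Opt}_f\big(d^7T^3e^{C\sqrt{P\ln P}}\big)\le\mathrm{Bar}_f(T).$$

Let $K_0\le G$ consist of the elements that act trivially on these $P$ coordinates. The next lemma is derived from [BS92] in Appendix B.

**Lemma 4.5.** *If $K_0\subseteq S=S^{-1}\subseteq G$, then every element of $\langle S\rangle$ is a product of at most $D=\exp(O(\sqrt{P\ln P}))$ elements of $S$.*

*Proof of Theorem 4.4.* The procedure maintains a subgroup $H\supseteq K_0$ and an element $g\in G$, such that $F=f\circ h\circ g$ for some unknown $h\in H$. It starts with $H=G$. If $c=c_f(H)\le1/T$, it outputs $f^H\circ g$, which has loss at most $\mathrm{Bar}_f(T)$.

Otherwise, let $V$ be as in Lemma 2.2(b), and let $u$ be the projection of $f$ onto $V$. Then $\|u\|^2=nc$ and $u^H=0$. Put
$$S=\{s\in H:\|u\circ s-u\|\le\|u\|/D\}.$$
This set is symmetric and contains $K_0$. By Lemma 4.5, every element of $\langle S\rangle$ moves $u$ by at most $\|u\|$. On the other hand, $\mathbb E_{s\in H}\|u\circ s-u\|^2=2\|u\|^2$. So $\langle S\rangle$ is a proper subgroup of $H$.

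Query $\phi=\sqrt c\,(v_1,\dots,v_n)\circ g$ with $\rho=1/(2TD)$. The answer determines $u\circ h$ up to error
$$\rho\sqrt{n/c}\le\|u\|/(2D).$$
Choose any $h'\in H$ that agrees with the answer to this accuracy. Then $hh'^{-1}\in S$. So we may replace $(H,g)$ by $(\langle S\rangle,h'g)$.

There are at most $\log_2|G|\le d^2$ rounds, each with $n\le T$. Lemma 2.3 completes the proof. ∎

Call a family $(f_d)$ *efficiently learnable* if, for every $\epsilon>0$, there is $C$ with $\mathrm{Opt}_{f_d}(d^C)\le\epsilon$ for all large $d$. Say that it *passes the alignment test* if the same holds for $\mathrm{Bar}_{f_d}$.

**Corollary 4.6.** *Let $2\le P(d)\le d$. The following are equivalent.*

1. *A family of $[-1,1]$-valued functions of $P(d)$ coordinates is efficiently learnable if and only if it passes the alignment test.*
2. *$P(d)=O(\log^2d/\log\log d)$.*

*Proof.* By (1), efficiently learnable families always pass the test. The second condition says that $P\ln P=O(\ln^2d)$, and in that case Theorem 4.4 gives the converse. If the condition fails, then $N$ in Theorem 3.2 is superpolynomial along a subsequence of dimensions. Use the function of Theorem 3.2 in those dimensions and the zero function in the others. ∎

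With $P=d$, Theorem 4.4 also shows that subgroups detect all *exponential* hardness on the hypercube. A bounded family can be learned to loss $o(1)$ at cost $2^{o(d)}$ if and only if its barrier is $o(1)$ at some $T=2^{o(d)}$. By Theorem 3.3, the corresponding statement on the sphere is false.

## 5 Discussion

Our results have two limitations. First, the networks in the upper bounds are emulators, and we do not bound the time needed to evaluate them or the size of their outputs during training. They show what equivariance and gradient noise permit. Ordinary architectures may do worse. Second, the constant $1/\sqrt2$ belongs to the cost $k\eta^2R^2/\tau^2$, which charges quadratically for precision.

It remains open to find the exact exponential rate for Lipschitz functions on the sphere, and to decide whether Boolean-valued functions attain the constant $1/\sqrt2$. It would also be useful to know when the procedures can be run efficiently. For quadratic $u$, finding $h'$ in the proof of Theorem 4.4 is already a graph isomorphism problem.

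## A Emulation by GD, proof of Lemma 2.3

**Architecture.** Let $W$ have $m=20d^2$ rows. Each entry is zero with probability $1-1/d$. Otherwise it is $1$ when $G=G_{\rm perm}$, and a uniform sign when $G=G_{\rm sign,perm}$. A given row equals $\pm e_a$ with probability at least $1/(ed)$. So with probability at least $0.99$, every $e_a$ occurs as a row, up to sign.

The other parameters are $z\in\mathbb R$, $y_0\in\mathbb R^{m\times m}$ and $y_1,\dots,y_r\in\mathbb R^n$. All are initialized at zero. The network sees $x$ only through $v=\mathrm{round}(Wx)$. So training is $G$-equivariant, and $W$ receives zero gradient.

The integer $\mathrm{round}(z)$ encodes a state. There is a start state, with code $0$. There is also a state $(i;a_1,\dots,a_{i-1})$ for each $0\le i\le r$ and each choice of $a_j\in\rho\mathbb Z^n$. The state with $i=0$ has code $s_*=20md^2$. The output is zero wherever the description below does not apply. Rounding boundaries are met with probability zero.

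**The first step.** In the start state, the output is
$$\mathbb Ef+z-s_*+\langle y_0,vv^\top\rangle/s_*.$$
The gradient has norm at most $3$, so it is not clipped. Before noise, one step gives $z=s_*$ and
$$y_0=WW^\top+\mathbb E[(f-\mathbb Ef)vv^\top]/s_*.$$
The last term has entries of size at most $1/10$. So rounding $y_0$ recovers the Gram matrix of the initial rows.

The Gram matrix shows which rows are unit vectors and which of those are parallel. Choose the first row from each parallel class. The corresponding entries of $v$ form the vector $g_0x$ for some $g_0\in G$. We run the procedure on $F=f\circ g_0^{-1}$.

**Later steps.** In state $(i;a_1,\dots,a_{i-1})$ with $i\ge1$, let $a_i$ be $y_i$ rounded to $\rho\mathbb Z^n$. Treat $a_j+\mathbb Ef\cdot\mathbb E\phi_j$ as the answer to the $j$-th query $\phi_j$. If $i=r$, output $\hat F(g_0x)$.

If $i<r$, let $\tilde\phi=\phi_{i+1}-\mathbb E\phi_{i+1}$, and let $s'$ be the code of $(i+1;a_1,\dots,a_i)$. Output
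$$\mathbb Ef+z-s'+\langle y_{i+1},\tilde\phi(g_0x)\rangle.$$
The gradient has norm at most $\sqrt5$. Before fresh noise, the step gives
$$z\leftarrow s',\qquad y_{i+1}\leftarrow\mathbb E[F\tilde\phi]+\big(I-\mathbb E[\tilde\phi\tilde\phi^\top]\big)y_{i+1}.$$
The old value of $y_{i+1}$ is accumulated Gaussian noise that has not been read, so it is independent of $\tilde\phi$. The matrix multiplying it has norm at most one. Hence the error in each new coordinate, including fresh noise, is conditionally Gaussian with variance at most $(r+1)\tau^2$.

**Noise.** Take $\tau^2=\rho^2/(Cd^2r\ln(2ndr))$ with $C$ large. By a union bound, all of the following hold with probability at least $0.99$:

- the errors in the answers are below $\rho/2$ before rounding;
- every noise increment of $z$ is below $1/2$;
- the accumulated noise in each entry of $W$ and $y_0$ stays below $1/(4d)$.

On this event, $v$, $g_0$ and the state are always decoded correctly, and every answer is within $\rho$. The cost is $9(r+1)/\tau^2$. ∎

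## B Proofs of the group-theoretic lemmas

### B.1 Proof of Lemma 4.2

We use the following consequence of the classification and [LS74]. A nonabelian finite simple group with a faithful complex representation of dimension $m$ is either alternating or has order $\exp(O(\ln^2m))$.

It suffices to show that a finite irreducible group $H\le U(n)$, with $n\ge2$, has a reducible subgroup of index $\exp(O(\ln^2n))$. We then pass to an irreducible summand of dimension at most $n/2$, and repeat at most $\log_2n$ times.

Let $Z$ be the group of scalars in $H$. The quotient $\bar H=H/Z$ acts faithfully by conjugation on the $n^2$-dimensional space of matrices.

Suppose that a nontrivial element $\bar a\in\bar H$ has $s$ conjugates. The preimage of its centralizer conjugates $a$ to scalar multiples of $a$, so it permutes the eigenspaces of $a$. The stabilizer of one eigenspace is reducible and has index at most $sn$ in $H$. So it is enough to find a small conjugacy class.

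Let $\bar M$ be a minimal normal subgroup of $\bar H$, with preimage $M$. There are three cases.

- *$M$ is abelian.* Then $H$ permutes the weight spaces of $M$, of which there are between $2$ and $n$. The stabilizer of one is reducible and has index at most $n$.
- *$\bar M$ is abelian but $M$ is not.* By minimality, the center of $M$ is $Z$. Representatives of distinct elements of $\bar M$ are then eigenvectors for conjugation by $M$, with distinct characters. They are linearly independent, so $s\le|\bar M|\le n^2$ for any nontrivial $\bar a\in\bar M$.
- *$\bar M=S^k$ with $S$ nonabelian simple.* An elementary abelian subgroup of $\bar H$ has rank at most $n^2$. So $k\le n^2$, and if $S=A_m$ then $m\le3n^2+2$. If $S=A_m$ with $m\ge7$, a 3-cycle in one factor has at most $km^3$ conjugates. Otherwise, any nontrivial element of one factor has at most $k|S|=\exp(O(\ln^2n))$ conjugates. ∎

### B.2 Proof of Lemma 4.3

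The idea is that different sections cannot use the same points, apart from a negligible set of primes. We use two published facts.

- By Brun's sieve, for fixed $j$ there are $O_j(y/\ln^2y)$ primes $p\le y$ such that $jp+1$ is prime [HR74].
- If a primitive group of degree $m$ has nonabelian socle $S^k$, then its quotient by the socle embeds in $\mathrm{Out}(S)\wr\mathrm{Sym}(k)$. Here $k=O(\log m)$ [DM96, Chapter 4] and $|\mathrm{Out}(S)|=O(\log m)$ [GMP17]. In particular, its abelian composition factors have order $O(\log m)$.

**Discarding primes.** Fix a large constant $C$. Let $Q$ be the set of primes $p\in[\beta/C,C\beta]$ such that:

1. $jp+1$ is not prime for any $1\le j\le C^2$;
2. $p$ does not divide $\ell^a-1$ for any prime $\ell$ and any $a\ge3$ with $\ell^a\le d$.

For large $d$, all primes in this interval exceed $2\sqrt d$. The two conditions remove $O_C(\beta/\ln^2d)+O(d^{1/3}\ln d)$ primes from the interval. By the first condition, no prime of $Q$ divides $p-1$ for any $p\in Q$.

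Each $q_i$ divides the order of a permutation of $2d$ points. So its maximal prime-power divisors sum to at most $2d$. Each prime therefore contributes at most $\ln2d$ to $\ln q_i$, and the primes of $Q$ occur at most once in $q_i$.

There are $O(\beta/(C\ln d))$ primes below $\beta/C$. At most $2d/(C\beta)=2\beta/(C\ln d)$ prime factors of $q_i$ exceed $C\beta$. Hence the primes outside $Q$ contribute at most $(O(1/C)+o(1))\beta$ to $\ln q_i$.

For a finite group $\Gamma$, let $\sigma(\Gamma)$ be the sum of the prime factors of $|\Gamma|$ that lie in $Q$, counted with multiplicity. Call $\Gamma$ *marked* if it has a cyclic composition factor whose order lies in $Q$.

**Claim B.1.** *A marked transitive group $\Gamma$ of degree $m\le d$ satisfies $\sigma(\Gamma)\le m$.*

*Proof.* Suppose first that $\Gamma$ is primitive. By the second fact above, its socle is abelian. So $m=\ell^a$ and $\Gamma\le\mathrm{AGL}_a(\ell)$ for a prime $\ell$.

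If $a\ge2$, then every prime of $Q$ exceeds $\ell+1$. By the second condition, no such prime divides $|\mathrm{AGL}_a(\ell)|$, which contradicts that $\Gamma$ is marked. So $a=1$, and $|\Gamma|$ divides $\ell(\ell-1)$. The number $\ell-1$ has at most one prime factor in $Q$, counted with multiplicity, and it has none if $\ell\in Q$. Thus $\sigma(\Gamma)\le\ell$.

If $\Gamma$ is imprimitive, take a system of minimal blocks, of size $s$. Let $\Delta$ be the primitive group induced on a block by its stabilizer, and let $\bar\Gamma$ be the group induced on the set of blocks. The kernel of $\Gamma\to\bar\Gamma$ is a subdirect product of $m/s$ normal subgroups of copies of $\Delta$. So $\Delta$ or $\bar\Gamma$ is marked.

The marked group has degree above $\sqrt d$. The other then has degree below $\sqrt d$, so its value of $\sigma$ is zero. By induction on the degree,
$$\sigma(\Gamma)\le(m/s)\,\sigma(\Delta)+\sigma(\bar\Gamma)\le m.\qquad∎$$

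**Claim B.2.** *For a chain of cyclic sections in $\mathrm{Sym}(X)$ with $|X|\le d$, we have $\sum_i\sigma(L_i/K_i)\le|X|$.*

*Proof.* We use induction on the length of the chain. Let $X_1$ be the union of the orbits on which $L_1$ induces a marked group. Let $\pi$ be restriction to $X\setminus X_1$, and let $N$ be its kernel in $L_1$. The group $N$ embeds in the product of the marked constituents, so $\sigma(N)\le|X_1|$ by Claim B.1. We have
$$|L_i/K_i|=|\pi L_i/\pi K_i|\cdot|(L_i\cap N)/(K_i\cap N)|.$$
The product of the second factors divides $|N|$. So these factors contribute at most $|X_1|$ in total.

The group $\pi L_1$ is a subdirect product of unmarked groups, so it is unmarked. Hence $\sigma(\pi L_1/\pi K_1)=0$. The remaining first factors come from a shorter chain in $\mathrm{Sym}(X\setminus X_1)$. By induction they contribute at most $|X\setminus X_1|$. ∎

**Conclusion.** Forgetting signs changes each $q_i$ only by a power of two. So the numbers $d_i=\sigma(L_i/K_i)$ sum to at most $d$.

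The product of the primes of $Q$ that divide $q_i$ is the order of a permutation of $d_i$ points. By Landau's theorem, its logarithm is at most $\sqrt{d_i\ln d}+o(\beta)$. The Cauchy–Schwarz inequality now gives
$$\sum_i\ln q_i\le\big(\sqrt r+O(r/C)+o(1)\big)\beta.$$
Since $C$ is arbitrary, the lemma follows. ∎

### B.3 Proof of Lemma 4.5

By [BS92], a permutation group of degree $m$ has diameter at most $\exp((1+o(1))\sqrt{m\ln m})$ with respect to any symmetric generating set. Applied to the $2d$ signed coordinates, this proves the lemma when $d\le2P$.

Suppose that $d>2P$. Let $J$ be the set of the $d-P$ irrelevant coordinates, and let $O\supseteq J$ be their orbit under $\langle S\rangle$.

Each $a\in O\setminus J$ is sent into $J$ by a word $w$ of length at most $P$. Since $|J|>P$, the word $w$ also sends some $b\in J$ into $J$. Conjugate the transposition of $w(a)$ and $w(b)$, which lies in $K_0$, by $w$. This gives an element $t_a$ of length at most $2P+1$. It exchanges $a$ and $b$, possibly with signs, and fixes all other coordinates.

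Any element of $G$ supported on $O$ can be reduced to an element of $K_0$ by restoring the coordinates $a\in O\setminus J$ one at a time. If the current image $a'$ of $a$ is outside $J$, first apply $t_{a'}$. Then apply a suitable element of $K_0$, followed by $t_a$. This does not disturb the coordinates already restored. So every element supported on $O$ has length $O(P^2)$.

Finally, $\langle S\rangle$ acts on at most $2P$ signed coordinates outside $O$. By [BS92], any of its elements agrees there with a word of length $\exp(O(\sqrt{P\ln P}))$. The two differ by an element supported on $O$. ∎

## C Functions on the sphere, proof of Theorem 3.3

Write $d=2k$ and $z_j=x_{2j-1}+\mathrm ix_{2j}$. Let $E_j$ be the coordinate plane of $z_j$, and let $\Lambda=\mathrm{diag}(0,1,2,2,3,3,\dots,k,k)$. Define
$$u_1=x_1+x_2,\qquad u_2=x^\top\Lambda x,\qquad u_3=\sum_{j<k}\mathrm{Re}(z_j^2\bar z_{j+1}).$$
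Let $\mathrm{clip}$ denote truncation to $[-1,1]$. The target is $f=\alpha+\omega$, where
$$\alpha=\frac{u_1+u_2+u_3}{2d},\qquad\omega=\frac12\prod_{j=1}^k\mathrm{clip}(d^2x_{2j-1}).$$
It is bounded by one and is $\mathrm{poly}(d)$-Lipschitz. Since $\mathbb P[|x_1|\le d^{-2}]\le d^{-3/2}$, we have $\|\omega\|^2=1/4-o(1)$.

**The target is hard.** For an integer $s$, let $g_s$ rotate each plane $E_j$ by the angle $2^{j-1}\pi s/2^k$. These rotations fix $u_3$, and they change $u_1+u_2$ only through the first plane. With $M=\lfloor2^{d/3}\rfloor$ and $0\le s<M$, we get
$$\|\alpha\circ g_s-\alpha\|\le M/2^k\le M^{-1/2}.$$

For $0<s<2^k$, some plane $E_j$ is rotated by an odd multiple of $\pi/2$. Then $\omega\circ g_s$ is even in $x_{2j-1}$, while $\omega$ is odd in it. So the two are orthogonal. Since $g_sg_{s'}=g_{s+s'}$, all $M$ translates of $\omega$ are pairwise orthogonal. Lemma 3.1 gives the stated bound on $\mathrm{Opt}_f$.

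**The barrier vanishes.** Suppose that $c_f(H)\le d^{-14}$. We show that $H$ is trivial.

Consider the linear forms, the quadratic forms, and the harmonic cubics. These are mutually orthogonal rotation-invariant spaces of dimension at most $d^3$. They are orthogonal to $\omega$, which is odd in each of $k\ge4$ variables. So the projections of $f$ onto them are the functions $u_i/(2d)$.

In a rotation-invariant space, the sup norm is at most the $L^2$ norm times the square root of the dimension. Lemma 2.2(a) therefore gives
$$\sup_{x\in\mathbb S^{d-1}}|u_i(hx)-u_i(x)|\le\zeta:=4d^{-3}\qquad(h\in H,\ i=1,2,3).\tag{2}$$

For $i=2$, this says that $\|\Lambda h-h\Lambda\|_{\rm op}\le\zeta$. So $|h_{ab}|\le\zeta$ whenever $\Lambda_{aa}\ne\Lambda_{bb}$. In particular, $h$ maps each unit vector of $E_j$ to within $d\zeta$ of $E_j$.

Let $m_j$ be the maximum of $\|hv-v\|_2$ over $h\in H$ and unit $v\in E_j$. At a maximizer, the identity $(h^2-1)v=2(h-1)v+(h-1)^2v$ gives $m_j\ge2m_j-m_j^2-2d\zeta$. Hence
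$$m_j\le1/2\quad\Longrightarrow\quad m_j\le4d\zeta.\tag{3}$$
This step uses that $H$ is a group, and it keeps errors from doubling at each plane.

By (2) with $i=1$, the entries $h_{11}$ and $h_{22}$ are within $2\zeta$ of one. The other entries of the first two columns are at most $\zeta$ in size. So $m_1\le1/2$.

Every unit vector $v\in E_{j+1}$ equals $\nabla u_3(x)$ for some unit $x\in E_j$, namely one with $z_j(x)^2=z_{j+1}(v)$. By polarization, $\nabla u_3$ is $O(1)$-Lipschitz on the unit ball. Polarization and (2) also give $\|h\nabla u_3(x)-\nabla u_3(hx)\|_2=O(\zeta)$. Therefore
$$m_{j+1}=O(\zeta+m_j).$$
By induction and (3), we have $m_j\le4d\zeta$ for all $j$.

It follows that $\|h-1\|_{\rm op}\le4d^2\zeta<1$ for every $h\in H$. A nontrivial rotation has a power at distance at least one from the identity. So $H$ is trivial, and $\mathrm{Bar}_f(d^{14})=0$. ∎

## D Hardness for SGD, proof of Theorem 3.4

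We keep the notation of Theorem 3.2. Let $n=\lfloor\sqrt k\rfloor$. Every large $n$ arises in this way from some $d=\mathrm{poly}(n)$.

Choose $n$ disjoint sets of $n$ primes each among $p_1,\dots,p_k$. Let their products be $N_1,\dots,N_n$, so that $N_j\ge7^n$. The element $g_j=(N/N_j,0)\in Z$ has order $N_j$, so it rotates exactly the cycles of the $j$-th set. Hence the functions
$$A_j(x)=\omega(g_jx)/\omega(x)$$
are monomials on disjoint nonempty sets of coordinates. For $S\subseteq[n]$ and $g_S=\prod_{j\in S}g_j$, we have, uniformly in $x$,
$$f(g_Sx)=\alpha(x)+\omega(x)\chi_S(A(x))+O(n7^{-n}).\tag{4}$$

Given an LPGN sample $(a,y)$, draw $x$ uniformly subject to $A(x)=a$, and give it the label $\alpha(x)+\omega(x)y$. Then $x$ is uniform on $\mathcal H_d$, and the label noise is $\mathcal N(0,\gamma^2/16)$. By (4), polynomially many such samples are within total variation $o(1)$ of noisy samples of $f\circ g_S$. This remains true when all numbers are computed to sufficiently many, polynomially many, bits.

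Suppose that the learner achieves expected loss at most $1/200$ on $f$. By equivariance, it achieves the same on $f\circ g_S$. Run it on the transformed samples. Given the LPGN query point $a$, draw $x$ uniformly subject to $A(x)=a$, and output the sign of $\omega(x)(\hat f(x)-\alpha(x))$.

By (4), a wrong answer requires $|\hat f(x)-f(g_Sx)|\ge1/4-o(1)$. By Markov's inequality and the total variation bound, this has probability at most $16/200+o(1)<1/10$. This contradicts the hardness of $\gamma$-LPGN. ∎
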